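# The exact range of the normal approximation for the smooth estimator in monotone response models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pal & Banerjee (2008) proved that the monotone smoothing spline for an exponential family regression function is asymptotically normal at a point when $n^{-2/3}\ll\lambda\ll n^{-2/5}$. We determine how far this approximation extends and what replaces it. We keep their smoothness assumptions, undersmooth, and work at interior points where the regression function has positive slope. Let $\rho_n$ be the signal-to-noise ratio of the slope, an explicit multiple of $(n\lambda^{3/2})^{1/2}$. For deviations $x\le n^{o(1)}$ and $\rho_n\to\infty$, the normal tail has vanishing relative error below the threshold $x=2e\rho_n$ and fails above it, where we find the tail exponent in closed form. With no lower bound on $\lambda$, the normal tail is an asymptotic upper bound at each fixed positive deviation, and the maximal deviation over an interval has a Gumbel limit, with explicit scale and first-order location. This gives simultaneous confidence bands free of nuisance parameters. They are asymptotically valid however small $\lambda$ is, and become exact at a sharp threshold of order $(\log n/n)^{2/3}$.

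*Key words:* monotone response models, smoothing spline, moderate deviations, Gumbel limit, confidence band

## 1 Introduction

Estimators of a monotone function come with two kinds of distribution theory. Unsmoothed isotonic estimators have Chernoff's limit law, whose tail exponent is cubic (Groeneboom (1989)). Their moderate deviations were studied by Gao, Xiong & Zhao (2018), and Durot, Kulikov & Lopuhaä (2012) found a Gumbel limit for their maximal error. Linear smoothers have Gaussian limits, and their maximal error follows the Gumbel law of Bickel & Rosenblatt (1973), with a different normalization. An estimator that is both smooth and monotone lies between these two theories.

We work in the *monotone response model*. The pairs $(X_i,Z_i)$, $i\le n$, are i.i.d. copies of $(X,Z)$, and $Z$ has distribution function $F$ and density $f$. Given $Z=z$, the response has density $\exp[\psi(z)T(x)-B(\psi(z))]$ with respect to a fixed measure. The function $\psi$ is nondecreasing, with values in the interior of the natural parameter space. The conditional mean and variance of $T(X)$ are
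$$m=B'\circ\psi,\qquad \sigma^2=B''\circ\psi>0 .$$
Normal, binary and Poisson regression are examples, as is the current status model.

Tantiyaswasdikul & Woodroofe (1994) added a first-derivative penalty to isotonic least squares. Pal & Woodroofe (2007) proved asymptotic normality of the resulting estimator, and Pal & Banerjee (2008, Theorem 1) did so in the present model. Wang & Shen (2010) and Shen & Wang (2011) developed the corresponding theory for monotone penalized B-splines. For kernel methods, see Mammen (1991) and the uniform comparison of Durot & Lopuhaä (2014). The Gaussian limits in this literature come from showing that the monotone estimator is close to a linear one. Van der Vaart & van der Laan (2003) and Anevski & Hössjer (2006) go further for isotonized kernel estimators and obtain pointwise limits at the critical bandwidth. We know of no tail asymptotics or extreme value theory for a smooth monotone estimator in the range where smoothing and the constraint both matter.

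We supply both for the estimator of Pal & Banerjee. Where the slope is positive, Theorem 1 below contains their theorem as the case of bounded deviations, and Theorem 2 is its simultaneous version. The main step is to identify, in closed form, the cheapest noise that produces a given error.

Section 2 describes the estimator and a local model for it. Section 3 contains the large sample results and the confidence sets. The technical proofs are in the appendix.

## 2 The Smooth Estimator

### 2.1 Characterization

Let $T_i$ be the value of $T(X)$ attached to the $i$th smallest covariate $Z_{(i)}$. Let $\bar F_n$ be a continuous nondecreasing function into $[0,1]$ that interpolates the points $(Z_{(i)},i/n)$ linearly. For $\lambda=\lambda_n>0$, let $\hat\phi$ minimize
$$\frac1n\sum_{i=1}^n[T_i-\phi(i/n)]^2+\lambda\int_0^1\phi'(t)^2dt$$
over nondecreasing absolutely continuous functions. The estimator is $\hat m=\hat\phi\circ\bar F_n$. Throughout, $h=\sqrt\lambda$.

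Put $\hat\Phi(t)=\int_0^t\hat\phi$ and $G(t)=\hat\Phi(t)-n^{-1}\sum_{i\le nt}[\hat\phi(i/n)-T_i]$. The function $\hat\phi$ is piecewise linear, and its Kuhn–Tucker conditions (Pal & Banerjee (2008), Proposition 1) read
$$h^2\hat\Phi''=(\hat\Phi-G)_+\ \text{ a.e.},\qquad \hat\Phi=G\ \text{ at }0\text{ and }1. \tag{1}$$
Truncation shows that $|\hat\phi|\le\max|T_i|$. Since $\hat\phi$ is monotone, it follows that
$$\Big|G(t)-n^{-1}\sum_{i\le nt}T_i\Big|\le 3\max|T_i|/n. \tag{2}$$

### 2.2 A rate function and a local model

For $0\le y\le e$, let $\kappa(y)=4y$ and $J(y)=4y^2$. For $y>e$, define $b>1$, $\kappa(y)$ and $J(y)$ by
$$y=b^2\sinh\frac1b+b\cosh\frac1b,\qquad \kappa(y)=2b(b+1)e^{1/b},\qquad J(y)=y\kappa(y)-\frac43b^3+2b-\frac23 . \tag{3}$$
This is well defined because $dy/db=(2b-1/b)\sinh(1/b)>0$. Differentiation gives $J'=2\kappa$. Also $y\kappa>J$ for $y>e$, so $J(y)/y^2$ is constant on $(0,e]$ and strictly increasing afterwards.

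As $y\to\infty$, $J(y)\sim y^3/3$ and $\kappa(y)\sim y^2/2$. Hence
$$J_\eta(x)=\eta^3J(x/\eta),\qquad \kappa_\eta(x)=\eta^2\kappa(x/\eta)$$
extend continuously to $\eta=0$, with $J_0(x)=x^3/3$ and $\kappa_0(x)=x^2/2$. The tail exponent of the estimator will be
$$R_\rho(x)=\tfrac12\rho^2J\big(x/(2\rho)\big).$$
It equals $x^2/2$ for $x\le2e\rho$ and is strictly larger beyond.

The local model is a periodic version of (1). Let $0<\eta\le1\le L$, and let $\Xi$ be continuous on $[-L,L]$. Put $\Delta=\Xi(L)-\Xi(-L)$, and extend $\Xi$ by $\Xi(s+2L)=\Xi(s)+\Delta$. By Lemma 2 there is a unique $U$ such that
$$\eta^2(1+U'')=D_+,\qquad D=U-\Xi\ \text{ is $2L$-periodic}. \tag{4}$$
We call $u=U'$ the *error driven by* $\Xi$. It is periodic, $u'\ge-1$, and $\int_{-L}^Lu=\Delta$. Adding $c_0+c_1s$ to $\Xi$ adds $c_1$ to $u$.

If $\Xi=\epsilon W$ on $[-L,L]$, where $W$ is a two-sided Brownian motion, then uniqueness shows that $u$ is stationary and has the same law as $s\mapsto-u(-s)$. Its linear counterpart is the stationary Gaussian process
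$$Y_\eta(s)=2\sqrt\eta\int K_\eta(s-t)\,dW(t),\qquad K_\eta(s)=\frac{e^{-|s|/\eta}}{2\eta},$$
with covariance $(1+|s|/\eta)e^{-|s|/\eta}$.

## 3 Large Sample Properties

We adopt the assumptions of Pal & Banerjee.

(a) The support of $Z$ is a compact interval.

(b) On it, $\psi$ and $F$ are twice continuously differentiable.

(c) On it, $f>0$.

Further, $I$ denotes a compact interval in the interior of the support, possibly a single point, **on which $m'>0$**. Define
$$S_n(z)=\frac{2\sqrt{nh}\,[\hat m(z)-m(z)]}{\sigma(z)},\qquad \gamma(z)=\frac{m'(z)}{f(z)\sigma(z)} .$$
We write $Q$ for the upper tail of the standard normal law. The notation $r_n\le n^{o(1)}$ means that $r_n=O(n^\varepsilon)$ for every $\varepsilon>0$. Positive constants $c,C$ may change from line to line.

We begin with three propositions, proved in the appendix. The first two refer to a construction of the data jointly with a Brownian motion $W$.

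**Proposition 1.** *Let $\log n\le r\le n^{o(1)}$, $nh^3/r\to\infty$ and $nh^5\to0$. Outside an event of probability $O(e^{-r})$,*
$$\sup_{z\in I}|S_n(z)-Y_h(F(z))|=O\big(\sqrt{nh^5}+\sqrt{hr}\big).$$

**Proposition 2.** *Let $\max(h,n^{-1/3})\le\ell\le n^{-1/3+o(1)}$, $L\to\infty$ and $L\le n^{o(1)}$. Let $z_1\in I$ and $|t_0-F(z_1)|\le L\ell$, and put*
$$\eta=h/\ell,\qquad \epsilon=\frac1{\gamma(z_1)\sqrt{n\ell^3}},\qquad \omega=n^{-1/13}+\exp(-L^{1/5}).$$
*Let $u$ be driven by $\epsilon W_0$, where $W_0(s)=\ell^{-1/2}[W(t_0+\ell s)-W(t_0)]$. Outside an event of probability $O(e^{-cL/\epsilon^2})$,*
$$u(s-2\omega)-6\omega\le\frac{\epsilon}{2\sqrt\eta}S_n(z)\le u(s+2\omega)+6\omega$$
*whenever $F(z)=t_0+\ell s$ and $|s|\le L-L^{3/4}$. The constants are uniform in $z_1$ and $t_0$.*

**Proposition 3.** *Let $u$ be driven by $\epsilon W$, and put $p_H(x)=P(\sup_{[0,H]}u>x)$ for $0\le H\le2L$. For $x\ge0$, write $y=2\sqrt\eta\,x/\epsilon$. Then*
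$$p_0(x)\le Q\big(y/\sqrt{1+2\eta/L}\big). \tag{5}$$
*Along any sequence of parameters with $\epsilon\to0$, $L\asymp\epsilon^{-1/10}$ and $x\ge0$ bounded, the following hold.*

*A: $2\epsilon^2\log p_H(x)=-J_\eta(x)+o(1)$.*

*B: For bounded $t$, $p_H(x+\epsilon^2t)\sim e^{-t\kappa_\eta(x)}p_H(x)$.*

*C: If $\liminf x>0$ and $H\to\infty$, then $P(\sup_{[0,H]}|u|>x)\sim2Hp_1(x)$.*

*D: Let $\liminf\eta>0$. If $\limsup x/\eta<e$, then $p_0(x)\sim Q(y)$ and, provided $y\to\infty$, $p_1(x)\sim e^{-y^2/2}/(2\pi\eta)$. If $\limsup x/\eta\le e$, these hold as asymptotic upper bounds.*

The main results are as follows.

**Theorem 1.** *Assume (a)–(c). Let $z_0$ be an interior point with $m'(z_0)>0$, and put $\rho_n=\gamma(z_0)\sqrt{nh^3}$. Let $0<x_n\le n^{o(1)}$ and $nh^5(1+x_n^2)\to0$. Let $P_n$ be either $P(S_n(z_0)>x_n)$ or $P(S_n(z_0)<-x_n)$.*

*(i) If $\liminf x_n>0$, then $\limsup P_n/Q(x_n)\le1$.*

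*(ii) If $\rho_n\to\infty$ and $\limsup x_n/\rho_n<2e$, then $P_n/Q(x_n)\to1$.*

*(iii) If $R_{\rho_n}(x_n)\to\infty$ and $R_{\rho_n}(x_n)\le n^{o(1)}$, then $\log P_n\sim-R_{\rho_n}(x_n)$.*

*(iv) If $x_n\to\infty$ and $\liminf x_n/\rho_n>2e$, then $P_n/Q(x_n)\to0$.*

**Corollary 1.** *Assume (a)–(c), let $z_0$ be an interior point with $m'(z_0)>0$, and let $\lambda n^{2/5}\to0$. Then $S_n(z_0)\Rightarrow N(0,1)$ if and only if $\lambda n^{2/3}\to\infty$.*

Sufficiency is the theorem of Pal & Banerjee, and is (ii) with $x_n$ constant. For necessity, weak convergence would give $P_n/Q(x_n)\to1$ for some sufficiently slow $x_n\to\infty$. This contradicts (iv) along any subsequence on which $\rho_n$ is bounded.

**Theorem 2.** *Assume (a)–(c). Let $I$ be a nondegenerate compact interior interval on which $m'>0$, and let $nh^5\log n\to0$. Put $M_n=\sup_I|S_n|$, $\gamma_*=\max_I\gamma$ and $\rho_n=\gamma_*\sqrt{nh^3}$.*

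*(i) Let $c_n$ solve $R_{\rho_n}(c_n)=\log\min(1/h,n^{1/3})$, and let $d_n$ be the $e^{-1}$-quantile of $M_n$. Then $d_n\sim c_n$, $M_n/c_n\to1$ in probability, and for every $t$,*
$$P\big(R_{\rho_n}'(c_n)(M_n-d_n)\le t\big)\to\exp(-e^{-t}).$$

*(ii) Suppose that $nh^3/\log n\to\tau\in[0,\infty]$. Put*
$$a_n=\Big(2\log\frac{P(Z\in I)}{\pi h}\Big)^{1/2},\qquad \theta_-=P\big(6e^2\tau\gamma^2(Z)>1\mid Z\in I\big),$$
*and define $\theta_+$ in the same way with $\ge$ in place of $>$. Then every limit point of $P(a_n(M_n-a_n)\le t)$ lies between $\exp(-\theta_+e^{-t})$ and $\exp(-\theta_-e^{-t})$.*

For all but countably many $\tau$ we have $\theta_-=\theta_+$, and (ii) then identifies the limit. The Bickel–Rosenblatt law therefore holds if $6e^2\tau\min_I\gamma^2>1$, and fails if $6e^2\tau\min_I\gamma^2<1$.

**Proof of Theorem 1:** By the symmetry of $u$ and $Y_h$, it suffices to treat the upper tail. Put $r=(1+x_n)^2\log n$. Passing to subsequences, we may assume that $nh^3/r$ tends to infinity or is bounded.

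In the first case, Proposition 1 shows that $S_n(z_0)$ is within $o(1/(1+x_n))$ of a standard normal variable, outside an event of probability $o(Q(x_n))$. Thus $P_n\sim Q(x_n)$. Since $x_n/\rho_n\to0$, all the assertions follow.

Now let $nh^3=O(r)$. We use Proposition 2 with $z_1=z_0$ and $t_0=F(z_0)$.

For (i), take $\ell=\max(h,n^{-1/3})$ and $L=r$. Then $c\le1/\epsilon\le C\sqrt r$, so $x_n\omega/\epsilon\to0$. Also $x_n^2/L\to0$. By (5),
$$P_n\le Q\Big(\frac{x_n-12\omega/\epsilon}{\sqrt{1+2/L}}\Big)+O(e^{-cr})=(1+o(1))Q(x_n).$$

For (ii) and (iii), take $\ell=h\max(1,x_n/(2\rho_n))$ and $x=\epsilon x_n/(2\sqrt\eta)$. Then
$$\max(x,\eta)=1,\qquad \frac x\eta=\frac{x_n}{2\rho_n},\qquad \rho_n^2=\frac{\eta^3}{\epsilon^2},\qquad R_{\rho_n}(x_n)=\frac{J_\eta(x)}{2\epsilon^2}.$$
Hence $\epsilon^{-2}\asymp\rho_n^2+R_{\rho_n}(x_n)$, which tends to infinity and is at most $n^{o(1)}$. Take $L=\epsilon^{-1/10}$, so that $\omega=o(\epsilon^2)$. Proposition 2 and parts A and B of Proposition 3 give $P_n\sim p_0(x)$.

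Part D now gives (ii). Part A gives (iii) along subsequences on which $x$ stays away from zero. If instead $x\to0$, then $\eta=1$, $\rho_n\to\infty$ and $R_{\rho_n}(x_n)=x_n^2/2$, so (iii) follows from (ii).

Under (iv), $R_{\rho_n}(x_n)\ge(1+c)x_n^2/2$ for some $c>0$ and all large $n$. Apply (iii) at the level $x_n'\le x_n$ for which $R_{\rho_n}(x_n')=(1+c)x_n^2/2$. $\square$

**Proof of Theorem 2:** We have $c_nR'_{\rho_n}(c_n)\ge2R_{\rho_n}(c_n)\to\infty$. So for (i) it suffices to prove the Gumbel limit, along subsequences, with some centering $d_n'\sim c_n$. Convergence of quantiles then permits the replacement of $d_n'$ by $d_n$.

If $nh^3/\log n\to\infty$, both parts follow from Proposition 1 with $r=\log n$ and Result 3 of the appendix. In this case $R'_{\rho_n}(c_n)=c_n\sim a_n$ and $\theta_\pm=1$. From now on, let $nh^3=O(\log n)$.

*Step 1: blocks.* Put
$$\ell=\max\big(h,(\log n/n)^{1/3}\big),\qquad \eta=\frac h\ell,\qquad \epsilon=\frac1{\gamma_*\sqrt{n\ell^3}},\qquad M^*=\frac{\epsilon M_n}{2\sqrt\eta}.$$
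Then $\epsilon^{-2}\asymp\log n$. Choose $L\asymp\epsilon^{-1/10}$ so that $F(I)$ is the union of $k$ adjacent blocks of length $2L\ell$. Then $\log k\sim\frac13\log n$.

Let $F(z_j)$ be the center of block $j$, and let $g_j=\gamma(z_j)/\gamma_*\in[c,1]$. Let $u_j$ be the process of Proposition 2 for this center; its noise level is $\epsilon/g_j$. The $u_j$ use disjoint increments of $W$ and are therefore independent. Define
$$q_j(x)=4L\,P\Big(\sup_{[0,1]}u_j>x/g_j\Big),\qquad \Lambda(x)=\sum_{j\le k}q_j(x).$$
We claim that if $x\asymp1$ and $\Lambda(x)=O(1)$, then
$$P(M^*\le x)=e^{-\Lambda(x)}+o(1). \tag{6}$$

Proposition 3 holds along arbitrary sequences, so its conclusions are uniform in $j$. Consider an exceedance of $x$ by $\epsilon|S_n|/(2\sqrt\eta)$ in the central part $|s|\le L-L^{3/4}$ of block $j$. Proposition 2 places this event between two exceedance events for $|u_j|$, with levels $x/g_j\pm6\omega$ and intervals of length $(2+o(1))L$. Since $\omega=o(\epsilon^2)$, parts B and C show that both have probability $(1+o(1))q_j(x)$. By part A, $\max_jq_j(x)\to0$.

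For the two end pieces of block $j$, apply Proposition 2 with the same $z_j$ and with $t_0$ at an end of the block. Exceedances in all the end pieces have total probability $O(L^{-1/4}\Lambda(x))=o(1)$. The exceptional events have total probability $O(ke^{-cL\log n})=o(1)$. Independence now gives (6).

*Step 2: proof of (i).* We have $R_{\rho_n}(2\sqrt\eta\,x/\epsilon)=J_\eta(x)/(2\epsilon^2)$. Thus $x^*=\epsilon c_n/(2\sqrt\eta)$ satisfies $J_\eta(x^*)=2\epsilon^2\log k+o(1)$. Along a subsequence, $\eta\to\eta_0\in[0,1]$ and $x^*\to x_0\in(0,\infty)$. By part A, for $x\asymp1$,
$$2\epsilon^2\log[kq_j(x)]=J_{\eta_0}(x_0)-g_j^2J_{\eta_0}(x/g_j)+o(1). \tag{7}$$

The function $g\mapsto g^2J_{\eta_0}(x/g)$ is continuous and nonincreasing. Any neighborhood of $1$ contains a positive proportion of the $g_j$. Therefore
$$2\epsilon^2\log\Lambda(x)=J_{\eta_0}(x_0)-J_{\eta_0}(x)+o(1).$$
Moreover, $\Lambda$ is continuous, because $u_j$ is the sum of the normal variable $\Delta/(2L)$ and an independent process driven by a Brownian bridge. Hence there is $\bar x\to x_0$ with $\Lambda(\bar x)=1$. By part B,
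$$\Lambda(\bar x+\epsilon^2t)=\sum_jq_j(\bar x)\exp[-tg_j\kappa_{\eta_0}(x_0/g_j)]+o(1).$$

Let $E=\{g\in[c,1]:g^2J_{\eta_0}(x_0/g)=J_{\eta_0}(x_0)\}$. By (7), the blocks with $g_j$ outside any fixed neighborhood of $E$ contribute $o(1)$ to this sum. If $g\in E$, then $g=1$ or $x_0/g\le e\eta_0$. In either case $g\kappa_{\eta_0}(x_0/g)=\kappa_{\eta_0}(x_0)$. Consequently $\Lambda(\bar x+\epsilon^2t)\to e^{-t\kappa_{\eta_0}(x_0)}$.

Put $d_n'=2\sqrt\eta\,\bar x/\epsilon\sim c_n$. Then
$$R'_{\rho_n}(c_n)(M_n-d_n')=\kappa_\eta(x^*)(M^*-\bar x)/\epsilon^2,$$
and (6) proves (i).

*Step 3: proof of (ii).* If $\tau=0$, then $\eta\to0$ and $c_n=o(\sqrt{\log n})=o(a_n)$. By (i), the probability tends to $1$, as required.

Let $0<\tau<\infty$, so that $\eta$ stays away from zero. Take $y=a_n+t/a_n$ and $x=\epsilon y/(2\sqrt\eta)$. Since $y^2\sim\frac23\log n$,
$$\frac{x/g_j}{\eta}=[6\tau\gamma^2(z_j)]^{-1/2}+o(1),\qquad 4L\,\frac{e^{-y^2/2}}{2\pi\eta}\sim\frac{e^{-t}}k .$$
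Fix $c>0$. By part D, $kq_j(x)\to e^{-t}$ uniformly over the blocks with $6e^2\tau\gamma^2(z_j)\ge1+c$. By part A, $kq_j(x)\to0$ uniformly over those with $6e^2\tau\gamma^2(z_j)\le1-c$. Finally, $\max_jkq_j(x)\le e^{-t}+o(1)$: along any sequence of blocks for which $\gamma(z_j)$ converges, either part A or the upper bound in part D applies.

Given $Z\in I$, the variable $F(Z)$ is uniform on $F(I)$. Letting $c\downarrow0$, we find that the limit points of $\Lambda(x)$ lie in $[\theta_-e^{-t},\theta_+e^{-t}]$. Now apply (6). $\square$

**Remark 1:** Pal & Banerjee do not list the condition $m'>0$, but it cannot simply be dropped. If $m$ is constant, then (2) and Lemma 1A give $\sup_t|\hat\Phi(t)-mt|=O_P(n^{-1/2})$. By convexity, $\hat m(z_0)-m=O_P(n^{-1/2})$, so $S_n(z_0)\to0$ in probability.

**Remark 2:** In the linear approximation, the estimated slope has mean-to-standard-deviation ratio about $2\rho_n$. An argument that simply discards the event that the constraint is active would therefore stop at $x_n=2\rho_n$ in Theorem 1 and at $6\tau\gamma^2=1$ in Theorem 2. The true thresholds lie beyond these by factors $e$ and $e^2$.

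**Remark 3:** Theorem 2(i) gives the exact first-order size of the uniform error. In probability,
$$\sup_I\frac{|\hat m-m|}{\sigma}\sim\begin{cases}\gamma_*h\,J^{-1}\big(2/(3\tau\gamma_*^2)\big),&0<\tau<\infty,\\[2pt](2\gamma_*\log n/n)^{1/3},&\tau=0.\end{cases}$$
The second line agrees with the constant of Durot, Kulikov & Lopuhaä (2012) for the unsmoothed estimator.

### 3.1 Construction of confidence intervals and bands

Consider the pivot-based sets of Pal & Banerjee,
$$\mathcal C(z,q)=\Big\{\mu:\ 2\sqrt{nh}\,|\hat m(z)-\mu|\le q\sqrt{B''\circ(B')^{-1}(\mu)}\Big\}.$$
They involve no nuisance parameter, and $(B')^{-1}$ maps them to sets for $\psi(z)$. Since $m(z)\in\mathcal C(z,q)$ exactly when $|S_n(z)|\le q$, Theorem 1(i) and Theorem 2(ii), the latter applied along subsequences, give the following.

**Corollary 2.** *Let $0<\alpha<1$. Under the assumptions of Corollary 1,*
$$\liminf P\big(m(z_0)\in\mathcal C(z_0,Q^{-1}(\alpha/2))\big)\ge1-\alpha .$$
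*Under those of Theorem 2, with $q=a_n-a_n^{-1}\log(-\log(1-\alpha))$,*
$$\liminf P\big(m(z)\in\mathcal C(z,q)\text{ for all }z\in I\big)\ge1-\alpha .$$
*If also $nh^3/\log n\to\tau$ and $\theta_-=\theta_+=\theta$, the coverage of the band tends to $(1-\alpha)^\theta$.*

Thus too small a penalty widens these sets but does not invalidate them. For unpenalized isotonic regression of normal means, domination results of this kind go back to Kelly (1989) and Hwang & Peddada (1994).

## Conclusion

For the undersmoothed estimator at positive slope, the single function $J$ governs the moderate tails, the first-order size of the uniform error and the threshold for exact Gaussian bands. Several questions remain. When $\theta_+=0$, we have identified the Gumbel centering only to first order. When $x_n/\rho_n\to2e$, we have an upper bound and the logarithmic order of the tail, but not its exact ratio to $Q(x_n)$. Our results concern a fixed $m$, and do not cover boundary points or points of zero slope.

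## A. Appendix

### A.1 Preliminaries

Write $\|\cdot\|$ for the $L^2$ norm on $[-L,L]$, and $\mathcal Aw=w-\eta^2w''$. For periodic $w$,
$$\|\mathcal Aw\|^2=\|w\|^2+2\eta^2\|w'\|^2+\eta^4\|w''\|^2. \tag{8}$$
We use three known results.

**Result 1** (Sakhanenko (1984)). *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $aE|\xi_i|^3e^{a|\xi_i|}\le E\xi_i^2$ for some $a>0$. They can be coupled with independent centered normal variables $\xi_i^*$ of the same variances so that $P(\max_k|\sum_{i\le k}(\xi_i-\xi_i^*)|>y)\le Cne^{-cy}$, where $c,C$ depend only on $a$.*

**Result 2.** *Let $W$ be Brownian motion on $[-L,L]$, and let $g$ range over absolutely continuous functions with $g(0)=0$ and $\|g'\|<\infty$. If $\Psi$ is measurable, $|\Psi(W+g)-\Psi(W)|\le\|g'\|$ always, and $P(\Psi\le0)\ge1/2$, then $P(\Psi>y)\le Q(y)$ for $y\ge0$ (Borell (1975)). The Cameron–Martin formula and Jensen's inequality give $P(\sup|W-g|\le a)\ge e^{-\|g'\|^2/2}P(\sup|W|\le a)$. On the whole line, $P(|W(s)|>a+b|s|\text{ for some }s)\le4e^{-2ab}$ for $a,b>0$.*

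**Result 3** (Leadbetter, Lindgren & Rootzén (1983), Chapter 12; Bickel & Rosenblatt (1973), Appendix). *For fixed $H>0$ and $y\to\infty$, $P(\sup_{[0,H]}Y_1>y)\sim He^{-y^2/2}/(2\pi)$. As $H\to\infty$, with $a=\sqrt{2\log(H/\pi)}$, $P(a(\sup_{[0,H]}|Y_1|-a)\le t)\to\exp(-e^{-t})$.*

**Lemma 1.** *Let $G,G_1,G_2$ be bounded and measurable, and let $\Phi_1,\Phi_2$ have Lipschitz derivatives.*

*A: Suppose that $\eta^2\Phi_1''\ge(\Phi_1-G)_+$ and $\eta^2\Phi_2''\le(\Phi_2-G)_+$ a.e. on a compact interval. If $\Phi_1\le\Phi_2$ at its ends, then $\Phi_1\le\Phi_2$ throughout.*

*B: Suppose that $\eta^2\Phi_i''=(\Phi_i-G_i)_+$ a.e. on $[-L,L]$, that all four functions are within $A$ of $s^2/2$, and that $|G_1-G_2|\le d$. Then*
$$|\Phi_1(s)-\Phi_2(s)|\le d+4A\,2^{-(L-|s|)/(9\sqrt A)}.$$

*C: If $\Phi_1,\Phi_2$ are convex and $|\Phi_1-\Phi_2|\le\delta^2$ on $[s,s+\delta]$, then $\Phi_1'(s)\le\Phi_2'(s+\delta)+2\delta$.*

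**Proof:** A: On a component of $\{\Phi_1>\Phi_2\}$, the difference would be convex and would vanish at the ends. This is impossible.

B: Let $V=(\Phi_1-\Phi_2-d)_+$. Where $V>0$,
$$\eta^2V''\ge V\,1\{\Phi_2>G_2\}\ge\frac{V(\Phi_2-G_2)_+}{2A}=\frac{\eta^2V\Phi_2''}{2A}.$$
In particular, $V$ is convex. Suppose $V(s)>0$. Then $V$ is nondecreasing as one moves away from $s$ in at least one direction, say to the right.

Put $a=\sqrt A$ and suppose that $s+9a\le L$. Difference quotients over intervals of length $2a$ give $\Phi_2'(s+2a)\le s+4a$ and $\Phi_2'(s+8a)\ge s+6a$. Hence $V'(s+8a)\ge V(s)/a$, and so $V(s+9a)\ge2V(s)$. Iterate, use $V\le2A$, and then exchange the indices.

C: Compare both derivatives with the difference quotients over $[s,s+\delta]$. $\square$

**Lemma 2.** *Let $u,u_1,u_2$ be driven by $\Xi,\Xi_1,\Xi_2$.*

*A: Problem (4) has a unique solution, and $|U|\le3\sup_{[-L,L]}|\Xi|+1$ on $[-L,L]$.*

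*B: If $|\Xi_1-\Xi_2|\le\delta^2/2$ on $[-L,L]$ and $0<\delta\le1$, then $u_1(s)\le u_2(s+\delta)+4\delta$ for all $s$, and $|u_1'-u_2'|\le2\delta^2/\eta^2$.*

*C: If $\Xi$ is absolutely continuous, then $\|\mathcal Au\|\le\|\Xi'\|$.*

*D: If $\Xi_1-\Xi_2$ is absolutely continuous with derivative $\xi$, then*
$$|u_1(0)-u_2(0)|^2\le\Big(\frac1{4\eta}+\frac1{2L}\Big)\|\xi\|^2 .$$

Part D is an $L^2$ counterpart of the uniform Lipschitz property of Shen & Wang (2011). Its leading constant, $1/(4\eta)=\int K_\eta^2$, is that of the linear smoother.

**Proof:** A: After subtracting $\Delta s/(2L)$, we may assume that $\Xi$ is periodic. Then (4) is equivalent to $U=K_\eta*\min(U,\Xi)+\eta^2$. The right side is monotone in $U$. Iteration from the constant $\max\Xi+\eta^2$ gives a decreasing sequence bounded below by $\min\Xi+\eta^2$, and its limit is a solution. Uniqueness follows from Lemma 1B, applied to $s^2/2+U$ on arbitrarily long intervals.

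B: Add to $\Xi_2$ a linear function, of slope at most $\delta^2/(2L)$ in absolute value, so that $\Delta_1=\Delta_2$. Then $|\Xi_1-\Xi_2|\le\delta^2$ everywhere. As in A, Lemma 1B gives $|U_1-U_2|\le\delta^2$. Now use Lemma 1C and (4).

C: We may assume $\|\Xi'\|<\infty$. By (4), $\Xi'=\mathcal Au+(D_-)'$. Now $u''(D_-)'=0$ a.e., and $u'=-1$ where $D_->0$. Hence, over a period, $\int\mathcal Au\,(D_-)'=-\int u'D_-=\int D_-\ge0$.

D: Put $y=u_1-u_2$ and $E=D_1-D_2$. Then $E'=y-\xi$ and $\eta^2y'=\vartheta E$, for a periodic measurable $\vartheta$ with values in $[0,1]$. For $a\in[0,2L]$, solve
$$w'=g,\qquad \eta^2g'=\vartheta w$$
on $[a-2L,0]$ and on $[0,a]$, starting from $(g,w)=(1,0)$ at the two outer ends. On both intervals, $g$ and $|w|$ are nondecreasing towards $0$. We have $g(0-)\ge g(0+)$ for $a=0$, and the reverse inequality for $a=2L$. So we can choose $a$ to make $g$ continuous at $0$.

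Rescale so that $\int g=w(0-)-w(0+)=1$. The common end value $g_0$ of $g$ is then at most $1/(2L)$. Since $(wy-gE)'=g\xi$ and $E$ is periodic, integration gives $y(0)=\int g\xi$.

Next, $\eta^2(g^2)'=\vartheta(w^2)'$ gives $g\le g_0+|w|/\eta$. Let $p(s)=\int_{a-2L}^sg$. Then $|w|=p$ to the left of $0$, and $|w|=1-p$ to the right. As $g$ is largest at $0$, it follows that $g\le g_0+\min(p,1-p)/\eta$ throughout. Therefore
$$\int g^2=\int g\,dp\le\frac1{2L}+\frac1{4\eta},$$
and the Cauchy–Schwarz inequality completes the proof. $\square$

The next lemma solves the variational problem behind (3).

**Lemma 3.** *Let $0\le x\le C_0$, and let $L$ be large. There is a $2L$-periodic function $v^\circ\ge0$ with*
$$v^\circ(0)\ge x,\quad \int_{-L}^Lv^\circ=\kappa_\eta(x),\quad (v^\circ)'\ge-1-Ce^{-L/2},\quad \|\mathcal Av^\circ\|^2=J_\eta(x)+O(e^{-L/3}),$$
*such that every periodic $w$ with $\|w''\|<\infty$ and $w'\ge-1$ satisfies*
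$$\|\mathcal A(w-v^\circ)\|^2\le\|\mathcal Aw\|^2-J_\eta(x)+2\kappa_\eta(x)[x-w(0)]+Ce^{-L/3}. \tag{9}$$
*If $x\le e\eta$, the condition $w'\ge-1$ is not needed. The constants depend only on $C_0$.*

**Proof:** First take $\eta=1$ and any height $y\ge0$, and write $\kappa=\kappa(y)$. For $y\le e$, let $v(s)=y(1+|s|)e^{-|s|}$ and $\mu=0$. For $y>e$, take $b$ from (3), put $s_1=1/b$ and $s_2=s_1+2b-2$, and let
$$v(s)=\begin{cases}\frac\kappa4(1+|s|)e^{-|s|}-(\frac\kappa4-y)(1-s)e^s,&s\le s_1,\\ 2+s_2-s,&s_1\le s\le s_2,\\ (2+s-s_2)e^{s_2-s},&s\ge s_2,\end{cases}\qquad \mu=\Big(\frac{v^2}2-1\Big)1_{[s_1,s_2]}\ge0 .$$
Here $\kappa/4-y=\frac12b(b-1)e^{-1/b}$. Direct differentiation gives $v(0)=y$, $v'(0)=0$ and
$$(v,v',v'',v''')(s_1-)=(2b,\,-1,\,0,\,2b^2-1).$$
Thus $v$ is $C^2$, and $v'''$ has jumps $\kappa$, $1-2b^2$ and $1$ at $0$, $s_1$ and $s_2$. Also $v'''>0$ on $(0,s_1)$, so $v'$ decreases there from $0$ to $-1$.

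In both cases, therefore, $0\le v\le y$, $v'\ge-1$, and $\mathcal A^2v=\kappa\delta_0-\mu'$ in the sense of distributions. That is,
$$\int_{\mathbb R}\mathcal Av\,\mathcal Aw=\kappa w(0)+\int\mu w'.$$
For $y>e$, $\int\mu=\frac43b^3-2b+\frac23$. Taking $w=1$ and $w=v$ gives $\int v=\kappa$ and $\int(\mathcal Av)^2=J(y)$. If $w'\ge-1$, or if $\mu=0$, the right side is at least $J(y)+\kappa[w(0)-y]$.

For general $\eta$, replace $v$ by $\eta v(s/\eta)$, with $y=x/\eta$. The last three statements then hold with $\kappa_\eta(x)$, $J_\eta(x)$ and $x$. Since $\eta s_2\le x$, the formulas give $|v|+|v'|+|\mathcal Av|\le Ce^{-|s|/2}$ for $|s|\ge C_0+1$.

Hence $v^\circ=\sum_{j\in\mathbb Z}v(\cdot+2jL)$ has the four listed properties. For periodic $w$, we have $\int_{-L}^L\mathcal Av^\circ\mathcal Aw=\int_{\mathbb R}\mathcal Av\,\mathcal Aw$. Expanding the square gives (9). $\square$

From now on, $\phi=m\circ F^{-1}$ and $\varsigma=\sigma\circ F^{-1}$. Both are $C^2$ on $[0,1]$.

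**Lemma 4.** *The data can be constructed jointly with a Brownian motion $W$ so that the following holds for $\log n\le r\le n^{o(1)}$. Outside an event of probability $O(e^{-r})$, uniformly on $[0,1]$,*
$$G(t)=\int_0^t(\phi+\zeta_n)+n^{-1/2}\int_0^t\varsigma\,dW+O(r/n), \tag{10}$$
*where $\sup|\zeta_n|+\sup|\bar F_n-F|=O(\sqrt{r/n})$.*

**Proof:** Condition on the covariates. The variables $T_i-m(Z_{(i)})$ satisfy the hypothesis of Result 1 with a fixed $a$, because $\psi$ has compact range in the interior of the parameter space. Write their normal partners as $\sqrt n\,\sigma(Z_{(i)})[W(i/n)-W((i-1)/n)]$, where $W$ is a Brownian motion given the covariates. Put $\zeta_n(t)=m(Z_{(\lceil nt\rceil)})-\phi(t)$.

Each of the following bounds fails with probability $O(e^{-r})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\zeta_n$, $\bar F_n-F$ and $\sigma(Z_{(\lceil nt\rceil)})-\varsigma(t)$ are uniformly $O(\sqrt{r/n})$. By the Gaussian maximal inequality, replacing $\sigma(Z_{(\lceil nt\rceil)})$ by $\varsigma(t)$ in the stochastic term costs $O(r/n)$, and so does the oscillation of that term between grid points. The coupling error and the bound (2) are also $O(r/n)$. $\square$

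### A.2 Proof of Proposition 1

Extend $\phi$ and $\varsigma$ to bounded $C^2$ functions on $\mathbb R$ with bounded derivatives. Extend $G$ by (10), taking $\zeta_n$ and the remainder to be zero outside $[0,1]$.

Apply the last bound of Result 2, with a time change and a union bound over a grid of mesh $h$. Outside an event of probability $O(e^{-r})$, for all $t\in[0,1]$ and $s\in\mathbb R$,
$$\Big|\int_t^{t+hs}\varsigma\,dW\Big|\le C\sqrt{hr}\,(1+|s|),\qquad |W(s)|\le\sqrt r\,(1+|s|).$$
Let $\tilde\Phi=K_h*G$ and $\tilde D=\tilde\Phi-G=h^2\tilde\Phi''$. Uniformly on $[0,1]$,
$$\tilde D=h^2K_h*\phi'+O(\sqrt{hr/n})=h^2(\phi'+o(1)).$$
So $\tilde D\ge ch^2$ on a fixed neighborhood of $F(I)$.

Let $\Phi(t)=\int_0^t\phi$ and $d=\sup_{[0,1]}|G-\Phi|=o(1)$. By (1) and Lemma 1A, $\Phi-d\le\hat\Phi\le\Phi+d+Ch^2$. Hence $V=\hat\Phi-\tilde\Phi=o(1)$.

On the neighborhood above, $h^2V''=\max(V,-\tilde D)$. Thus $|V|$ is convex, and $|V|''\ge c$ wherever $|V|\ge ch^2$. If $|V|\ge ch^2$ at a point at fixed distance from the ends of the neighborhood, then $|V|$ would be bounded away from zero at one end, which is impossible.

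On a smaller neighborhood, therefore, $|V|<ch^2$, $h^2V''=V$ and $\hat\phi'=O(1)$. On a still smaller one, $V'=O(e^{-c/h})$. There, by (10),
$$\hat\phi(t)=\phi(t)+n^{-1/2}\int K_h(t-s)\varsigma(s)\,dW(s)+O\big(h^2+\sqrt{r/n}\big).$$
Integration by parts and the bound on $W$ show that replacing $\varsigma(s)$ by $\varsigma(t)$ costs $O(\sqrt{r/n})$. Since $\hat\phi'=O(1)$, so does replacing $\hat\phi(\bar F_n(z))$ by $\hat\phi(F(z))$. Multiplication by $2\sqrt{nh}/\sigma(z)$ completes the proof. $\square$

### A.3 Proof of Proposition 2

Apply Lemma 4 with $r=\log n+L/\epsilon^2$. Put $a=\phi'(F(z_1))=\gamma(z_1)\sigma(z_1)$, and define
$$\Phi_n(s)=\frac{\hat\Phi(t_0+\ell s)-G(t_0)-\phi(t_0)\ell s}{a\ell^2},\qquad \Pi(s)=\int_0^s\frac{\phi(t_0+\ell t)-\phi(t_0)}{a\ell}\,dt .$$
Define $G_n$ like $\Phi_n$, with $G$ in place of $\hat\Phi$. By (1), $\eta^2\Phi_n''=(\Phi_n-G_n)_+$, and $\Phi_n=G_n$ at the ends of the rescaled domain. On that domain, $\Pi\ge0$, $0\le\Pi''\le C$, and
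$$G_n(s)=\Pi(s)+\epsilon\int_0^s\frac{\varsigma(t_0+\ell t)}{\sigma(z_1)}\,dW_0(t)+O\big(n^{-1/6+o(1)}(1+|s|)\big).$$

On $[-L,L]$, the integrand is $1+O(L\ell)$ and $\Pi'(s)=s+O(L^2\ell)$. By Result 2 and the Gaussian maximal inequality, outside an event of probability $O(e^{-cL/\epsilon^2})$,
$$|G_n-\Pi|\le L+|s|\ \text{ everywhere},\qquad |G_n-s^2/2-\epsilon W_0|\le n^{-1/6+o(1)}\ \text{ on }[-L,L].$$
Convexity gives $\Pi(s)\ge L|s|/4$ for $|s|\ge L$. Hence $|G_n-\Pi|\le2L+4\Pi/L$ everywhere, and Lemma 1A yields
$$(1-4/L)\Pi-2L\le\Phi_n\le(1+4/L)\Pi+2L+C.$$

By this and Lemma 2A, the functions $\Phi_n$, $G_n$, $s^2/2+U$ and $s^2/2+\epsilon W_0$ are all within $CL$ of $s^2/2$ on $[-L,L]$. Lemma 1B now gives
$$|\Phi_n-s^2/2-U|\le n^{-1/6+o(1)}+CLe^{-cL^{1/4}}\le\omega^2\qquad\text{for }|s|\le L-L^{3/4}+1 .$$

Let $F(z)=t_0+\ell s$ and $\bar F_n(z)=t_0+\ell s'$. Then $|s'-s|\le\omega$, $|\Pi'(s)-s|\le\omega$, and
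$$\frac{\epsilon}{2\sqrt\eta}S_n(z)=\frac{\sigma(z_1)}{\sigma(z)}\,[\Phi_n'(s')-\Pi'(s)].$$
By Lemma 1C, the bracket lies between $u(s-2\omega)-5\omega$ and $u(s+2\omega)+5\omega$. It is also $O(L)$, by convexity of $\Phi_n$. The factor in front is $1+O(L\ell)$, so it changes the result by at most $\omega$. $\square$

### A.4 Proof of Proposition 3

Since $u(0)$ is symmetric, (5) follows from Lemma 2D and Result 2. The rest of the proof starts from the shift and discretization arguments familiar from Schilder's theorem. Put $\delta=\epsilon^{1/5}$, so that $L\delta\to0$. Abbreviate $J=J_\eta(x)$ and $\kappa=\kappa_\eta(x)$.

*A lower bound.* Let $w$ be $(1-e^{-L/3})$ times the function of Lemma 3 for the level $x+5\delta$. Then $w'\ge-1$, $w(0)>x+4\delta$ and $\|\mathcal Aw\|^2\le J+C\delta$.

The error driven by $\Xi_0(s)=\int_0^s\mathcal Aw$ is $w$ itself, with $D=\eta^2(1+w')$. By Lemma 2B, $u(\delta)>x$ whenever $\sup_{[-L,L]}|\epsilon W-\Xi_0|\le\delta^2/2$. Since $\epsilon\sqrt L=o(\delta^2)$, Result 2 and stationarity give
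$$p_0(x)\ge\exp[-(J+C_1\delta)/(2\epsilon^2)]. \tag{11}$$

*The shape of an exceedance.* Let $\Xi_N$ be the linear interpolant of $\Xi=\epsilon W$ on $N=\lceil1/\epsilon\rceil$ equal subintervals of $[-L,L]$, and let it drive $u_N$. Put
$$\Omega_a=\{\sup|\Xi-\Xi_N|\le\delta^2/2,\ \ \|\Xi_N'\|^2\le a\}.$$
The variable $\|\Xi_N'\|^2/\epsilon^2$ is $\chi^2_N$. For bounded $a$, the Brownian bridge and chi-square tail bounds give
$$P(\Omega_a^c)\le2Ne^{-\delta^4N/(4L\epsilon^2)}+\epsilon^{-N/2}e^{-(1-\epsilon)a/(2\epsilon^2)}\le e^{-(a-\delta)/(2\epsilon^2)}. \tag{12}$$
Here we used $\delta^4N/L\to\infty$ and $\epsilon\log(1/\epsilon)=o(\delta)$.

Suppose that $\Omega_a$ occurs and $u(s_0)>x$. Then $u_N(s_0+\delta)>x-4\delta$ by Lemma 2B. Lemma 2C and (9) give
$$\|\mathcal A[u_N-v^\circ(\cdot-s_0-\delta)]\|^2\le a-J+C_2\delta. \tag{13}$$

*Proof of A.* For $a=J-(C_2+1)\delta$, inequality (13) is impossible. So $p_H(x)\le P(\Omega_a^c)$, and A follows from (11) and (12).

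From now on, take $a=J+(C_1+2)\delta$ and $\Omega=\Omega_a$. The right side of (13) is then $O(\delta)$, and
$$P(\Omega^c)\le e^{-\delta/(2\epsilon^2)}p_0(x). \tag{14}$$

*Proof of B.* Subtracting $\epsilon^2ts$ from $\Xi$ subtracts $\epsilon^2t$ from $u$. By the Cameron–Martin formula,
$$p_H(x+\epsilon^2t)=E\Big[e^{-t\Delta-\epsilon^2t^2L};\ \sup_{[0,H]}u>x\Big].$$
On $\Omega\cap\{\sup u>x\}$, (8) and (13) give $\Delta=\int_{-L}^Lu_N=\kappa+O(\sqrt{L\delta})=\kappa+o(1)$. For the complement of $\Omega$, Hölder's inequality gives
$$E[e^{-t\Delta};\Omega^c]\le e^{\epsilon t^2L}P(\Omega^c)^{1-\epsilon}.$$
This is $o(p_0(x))$ by (14), because $p_0(x)^{-\epsilon}\le e^{C/\epsilon}$ and $\delta/\epsilon\to\infty$.

*Proof of C.* On $\Omega$, suppose that $u>x$ at two points whose distance modulo $2L$ is $d\le L$. By (8), (13) and the exponential decay of $v$,
$$\int_{\mathbb R}[v(s)-v(s-d)]^2ds=o(1).$$
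For $x$ in a compact subset of $(0,\infty)$ and $0<\eta\le1$, the functions $v$ are relatively compact in $L^2(\mathbb R)$, and their limit points are nonzero. Indeed, the limit as $\eta\to0$ is $(x-s)_+1\{s>0\}$. It follows that $d=o(1)$, uniformly on $\Omega$.

Hence $[0,H]$ contains $(1-o(1))H$ unit intervals whose exceedance events are disjoint on $\Omega$. By (14) and the union bound, $p_H(x)\sim Hp_1(x)$.

It remains to show that, on $\Omega$, $u$ cannot both exceed $x$ and fall below $-x$. If it did, Lemma 2B and $u_N'\ge-1$ would give $u_N\le-x/4$ on an interval of length $x/4$. This contradicts (13), because $v^\circ\ge0$. The symmetry of $u$ completes the proof of C.

*Proof of D.* Let $\tilde u=(K_\eta*\Xi)'$. Equation (4) says that $\mathcal AU=\Xi-D_-+\eta^2$, so
$$u=\tilde u-K_\eta'*D_- .$$
Suppose that $\limsup x/\eta\le e$, that $\Omega$ occurs, and that $u(s_0)>x$. As $\eta$ is bounded below, (8), (13), Sobolev's inequality and Lemma 2B show that $u'-(v^\circ)'(\cdot-s_0-\delta)\to0$ uniformly. By the formulas for $v$, uniformly in $s$,
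$$v'(s)=-\frac x\eta\cdot\frac s\eta\,e^{-|s|/\eta}+o(1).$$
This can approach $-1$ only near $s=\eta$.

Since $u'=-1$ where $D_->0$, the function $D_-$ vanishes outside $s_0+[\eta/2,2\eta]$ modulo $2L$. On $[-L,L]$, the periodization of $K_\eta$ is a multiple of $\cosh((L-|s|)/\eta)$, which increases on $(-L,0)$. Therefore $K_\eta'*D_-(s_0)\ge0$, and $\tilde u(s_0)\ge u(s_0)>x$.

Conversely, suppose that $\limsup x/\eta<e$, that $\Omega$ occurs, and that $\tilde u(s_0)>x$. The function $w=(K_\eta*\Xi_N)'$ satisfies $\mathcal Aw=\Xi_N'$, and both $w-\tilde u$ and $w'-\tilde u'$ are $O(\delta^2)$. The unconstrained form of (9) shows that $\tilde u'-(v^\circ)'(\cdot-s_0)\to0$ uniformly. Hence $\tilde u'>-1$ everywhere. Then $K_\eta*\Xi+\eta^2$ solves (4), and so $u=\tilde u$.

In view of (14), it remains to compute the tails of $\tilde u$. On $[0,1]$,
$$2\sqrt\eta\,\tilde u(s)/\epsilon-Y_\eta(s)=\xi_1e^{s/\eta}+\xi_2e^{-s/\eta},$$
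where $\xi_1,\xi_2$ are centered normal variables with standard deviations $O(e^{-L})$. This difference is at most $\epsilon^2$ in absolute value, outside an event of probability $o(e^{-C/\epsilon^2})$ for every $C$. Since $y\epsilon^2\to0$, the assertions follow from the normality of $Y_\eta(0)$ and from Result 3 with $H=1/\eta$. $\square$
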